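# Converse theorems for the Hölder continuity of unique solutions to generalized vector equilibrium problems with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a generalized vector equilibrium problem on the open unit ball of a Banach space of dimension at least two. No convexity, continuity or monotonicity is imposed on its data. We assume that it has exactly one solution on each polytope, and that this solution is a $1/\beta$-Hölder continuous function of the polytope. We prove that, on all convex subsets of the ball, the problem has the same solutions as a Minty variational inequality whose operator is strongly pseudomonotone of order $\beta$ on each smaller concentric ball. Our main theorem states that such a problem exists if and only if the ball carries a bounded strongly monotone operator of order $\beta$. Consequently, the Hölder exponent of such a problem is at most $1/2$, and the best exponent in $L^p[0,1]$, $1<p<\infty$, is $1/\max\{2,p\}$. In $L^1[0,1]$ and $C[0,1]$, the unique solution cannot even be a uniformly continuous function of the polytope.

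**Keywords:** generalized vector equilibrium problem; solution mapping; Hölder continuity; nonlinear scalarization; strong monotonicity

## 1 Introduction

Hölder estimates for the solutions of perturbed equilibrium problems are usually derived from some form of strong monotonicity. Yen [1] obtained such an estimate for strongly monotone variational inequalities. Ait Mansour and Riahi [2] treated strongly monotone bifunctions, and Bianchi and Pini [3] treated strongly pseudomonotone ones. Anh and Khanh [4, 5] introduced a condition, (P) below, which is weaker than strong monotonicity, and applied it to set-valued problems and quasi-equilibrium problems. Chen [6] combined it with the Gerstewitz function. Wangkeeree and Preechasilp [7] extended this approach to generalized vector quasi-equilibrium problems. They showed that the solution is unique and Hölder continuous if it exists, the data are Hölder continuous, a nonlinear scalarization satisfies (P), and the constants are suitably related.

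All these conditions are sufficient ones. Characterizations of stability through strong monotonicity are known for variational systems under additive linear perturbations; see Mordukhovich and Nghia [8] and Mordukhovich *et al.* [9]. There the variational structure is given in advance. For perturbations of the constraint set, the exponent $1/2$ is known to be optimal for the metric projection in a Hilbert space; see Attouch and Wets [10]. This does not exclude better behavior for other problems. Indeed, in finite dimensions the Steiner point selects a point of each compact convex set in a Lipschitz way; see Przesławski and Yost [11]. This leads to the following question.

**Question** Suppose that an equilibrium problem has a unique solution which depends Hölder continuously on a convex constraint set. Must some form of strong monotonicity be present? Which exponents and which spaces are possible?

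We study this question for problems that are uniquely solvable on every polytope in a ball, with one Hölder constant for all these polytopes. The underlying Banach space has dimension at least two, and the data are otherwise arbitrary. We prove three converse statements.

1. The Hölder and monotonicity conditions that [7] imposes on the scalarized data are necessary, provided the scalarization may be chosen freely (Theorem 3.2).
2. The problem is equivalent to a Minty variational inequality satisfying (P) on each smaller concentric ball (Theorem 3.3).
3. The ball carries a bounded strongly *monotone* operator, with no loss in the exponent (Theorem 3.4). This characterizes the spaces and exponents for which such problems exist (Theorem 3.5).

The third statement is the main result. Condition (P) is not preserved by addition, so the averaging arguments that relate monotone operators to the geometry of the space do not apply to it directly. Theorem 3.4 makes these arguments available for arbitrary stable problems.

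Our methods owe much to mathematical economics. A unique equilibrium satisfies the axiom of independence of irrelevant alternatives, studied for continuous choice functions by Peters and Wakker [12]. The link between revealed preference and pseudomonotonicity is surveyed by John [13]. The proof of Theorem 3.3 uses the relaxed budget sets of Bergstrom [14]. The proof of Theorem 3.4 is a quantitative, dual form of an idea of Hildenbrand [15], who obtained a monotone market demand by averaging individual demand over income.

Section 2 contains the definitions and the known results that we use. The converse theorems are proved in Section 3. Section 4 applies them to quasi-equilibrium problems, traffic networks and optimization.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with $\dim X\ge2$ and open unit ball $U$. The closed unit ball of a normed space $E$ is $B_E$. A *polytope* is the convex hull of a nonempty finite set, and segments $[x,y]$ may be degenerate. We write $H$ for the Hausdorff distance and put $t^-:=\max\{-t,0\}=d(t,\mathbb R_+)$.

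Let $Y$ be a normed space and $C\subset Y$ a pointed closed convex cone with nonempty interior. Let $F:U\times U\to2^Y$ be arbitrary. The solution set of the generalized vector equilibrium problem on $K\subset U$ is

$$S(K):=\{x\in K: F(x,y)\subset Y\setminus(-\operatorname{int}C),\ \forall y\in K\}.$$

If $F$ also depends on a parameter $\mu$ in a metric space $(M,d)$, we write $S(K,\mu)$.

A *scalarization* of the problem is a real function $\psi$ such that

$$S(K,\mu)=\{x\in K:\psi(x,y,\mu)\ge0,\ \forall y\in K\}$$

for every convex $K\subset U$ and every $\mu$. The one used in [7] is $\inf_{z\in F(x,y,\mu)}\xi_q(z)$, where $q\in\operatorname{int}C$ and $\xi_q(z)=\min\{t:z\in tq-C\}$.

For $T:U\to X^*$, the solution set of the Minty variational inequality is

$$\operatorname{MVI}(T,K):=\{x\in K:\langle Ty,y-x\rangle\ge0,\ \forall y\in K\}.$$

This is $S(K)$ for $Y=\mathbb R$, $C=\mathbb R_+$ and $F(x,y)=\{\langle Ty,y-x\rangle\}$.

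A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *of order* $\beta>0$ if $\omega(t)=ht^\beta$ for some $h>0$.

**Definition 2.1** A function $\psi:U\times U\to\mathbb R$ satisfies (P), respectively (M), with modulus $\omega$ if, for all $x,y\in U$,

$$\omega(\|x-y\|)\le\psi(x,y)^-+\psi(y,x)^-,\tag{P}$$

$$\omega(\|x-y\|)\le-\psi(x,y)-\psi(y,x).\tag{M}$$

An operator $T$ satisfies one of these conditions if $\psi(x,y)=\langle Tx,y-x\rangle$ does.

For a modulus of order $\beta$, (P) is condition (iv) of [7, Theorem 3.3], and (M) is strong monotonicity of order $\beta$. Clearly (M) implies (P). In turn, (P) implies strong pseudomonotonicity: if $\psi(x,y)\ge0$, then $\psi(y,x)\le-\omega(\|x-y\|)$.

**Definition 2.2** A *choice rule* on a convex set assigns to each polytope $K$ in that set a point $\sigma(K)\in K$, in such a way that

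$$\sigma(K)\in K'\subset K\quad\Longrightarrow\quad\sigma(K')=\sigma(K).\tag{1}$$

The rule is *$\omega$-stable* if, for all such polytopes $K,K'$,

$$\omega(\|\sigma(K)-\sigma(K')\|)\le H(K,K').\tag{2}$$

If $S(K)=\{\sigma(K)\}$ for every polytope $K\subset U$, then (1) holds automatically. We call the *problem* $\omega$-stable if, in addition, (2) holds. Stability with a modulus of order $\beta$ is $1/\beta$-Hölder continuity of $\sigma$. Stability with some modulus is uniform continuity. We abbreviate $\sigma([x,y])$ to $\sigma[x,y]$.

**Lemma 2.3** *Let $Q$ be a nonempty compact convex subset of a finite-dimensional space $V$.*

(i) [16] *If $G:Q\to V^*$ is continuous, there is $p\in Q$ with $\langle G(p),p'-p\rangle\ge0$ for all $p'\in Q$.*

(ii) [17] *Let $G(y)\subset Q$, $y\in Q$, be closed sets. If $\operatorname{conv}\{y_1,\dots,y_n\}\subset\bigcup_iG(y_i)$ for all $y_1,\dots,y_n\in Q$, then $\bigcap_{y\in Q}G(y)\ne\emptyset$.*

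We call $X$ *$\beta$-convexifiable* if it has an equivalent norm whose modulus of convexity is at least $c\varepsilon^\beta$ for some $c>0$. Let $q_X\in[2,\infty]$ be the infimum of the cotypes of $X$.

**Lemma 2.4**

(i) [18] *If $|\cdot|$ is such a norm and $\beta\ge2$, every selection of $\partial|\cdot|^\beta$ is bounded on $U$ and strongly monotone of order $\beta$. For $1<p<\infty$, the space $L^p$ is $\max\{2,p\}$-convexifiable.*

(ii) [19] *$X$ is superreflexive if and only if it is $\beta$-convexifiable for some $\beta$.*

(iii) [20] *If $\dim X=\infty$, then $X$ contains the spaces $\ell_{q_X}^n$, $n\ge1$, with uniformly bounded distortion.*

(iv) [21, Section 1.f] *A Banach lattice that does not contain the spaces $\ell_1^n$ with uniformly bounded distortion is $\beta$-convexifiable for every $\beta>q_X$, and $q_X<\infty$.*

## 3 Main results

We begin with three elementary properties of stable rules.

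**Lemma 3.1** *Let $\sigma$ be an $\omega$-stable choice rule on $U$.*

(i) *$\sigma$ is continuous, and $\omega(t)\le t$ for $0\le t<2$.*

(ii) *If $\sigma(K)\in K'$ and $\sigma(K')\in K$, then $\sigma(K)=\sigma(K')$.*

(iii) *If $\sigma[x,y]=x\ne y$ and $y\in[x,z]\subset U$, then $\sigma[x,z]=x$.*

*Proof* (i) Continuity follows from (2). The inequality is (2) for singletons.

(ii) By (1), both points equal $\sigma(K\cap K')$.

(iii) The path $s\mapsto\sigma[x,y+s(z-y)]$, $0\le s\le1$, is continuous and starts at $x$. By (1), it equals $x$ whenever it lies in $[x,y]$. It therefore takes its values in $\{x\}\cup[y,z]$, and so it is constant. □

The first converse concerns the hypotheses of [7]. Solution sets depend only on the sign of a scalarization, so a converse must allow the scalarization to be changed.

**Theorem 3.2** *Let $\beta>0$ and $0<\gamma\le1$. Assume that $S(K,\mu)\ne\emptyset$ for all segments $K\subset U$ and all $\mu\in M$. The following are equivalent.*

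(a) *There are $h,m>0$ such that*

$$h\|x-x'\|^\beta\le H(K,K')+m\,d^\gamma(\mu,\mu')\tag{3}$$

*whenever $K,K'\subset U$ are segments, $x\in S(K,\mu)$ and $x'\in S(K',\mu')$.*

(b) *There are a scalarization $\psi$ and $h,m>0$ such that each $\psi(\cdot,\cdot,\mu)$ satisfies* (P) *with modulus $ht^\beta$, and*

$$|\psi(x,y,\mu)-\psi(x,y',\mu')|\le\|y-y'\|+m\,d^\gamma(\mu,\mu').\tag{4}$$

(c) *Statement* (a) *holds with arbitrary convex sets in place of segments.*

*Proof* (a)⇒(b). Define

$$\psi(x,y,\mu):=-\inf\{\|y-y'\|+m\,d^\gamma(\mu,\mu'):y'\in U,\ \mu'\in M,\ x\in S([x,y'],\mu')\}.$$

The choice $y'=x$ is admissible. Thus $-\psi(x,\cdot,\cdot)$ is the distance to a nonempty set in a metric on $U\times M$, which gives (4).

Let $x\in S([x,y'],\mu')$ and $y\in S([y,x'],\mu'')$. By (3),

$$h\|x-y\|^\beta\le\|y-y'\|+\|x-x'\|+m\,d^\gamma(\mu,\mu')+m\,d^\gamma(\mu,\mu'').$$

Taking infima gives (P).

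If $K$ is convex and $x\in S(K,\mu)$, then $\psi(x,y,\mu)=0$ for all $y\in K$. Conversely, let $\psi(x,y,\mu)\ge0$ and choose $z\in S([x,y],\mu)$. By (3), $h\|x-z\|^\beta\le-\psi(x,y,\mu)$. Hence $z=x$, and $F(x,y,\mu)$ does not meet $-\operatorname{int}C$. So $\psi$ is a scalarization.

(b)⇒(c). This is the argument of [4–7]. By (4),

$$\psi(x,x',\mu)\ge-H(K,K'),\qquad\psi(x',x,\mu)\ge-H(K,K')-m\,d^\gamma(\mu,\mu').$$

Now (P) gives (3) with $h/2$ in place of $h$.

(c)⇒(a) is obvious. □

The scalarization just constructed need not have any convexity. When solutions exist on all polytopes, a fixed point argument produces a variational inequality. From now on the parameter is fixed.

**Theorem 3.3** *Suppose that the problem is $\omega$-stable. Then there is $T:U\to B_{X^*}$ such that $S(K)=\operatorname{MVI}(T,K)$ for every convex $K\subset U$, and*

$$\max\{\langle Tx,x-y\rangle,\langle Ty,y-x\rangle\}\ge\min\{\omega(\|x-y\|),\,1-\|x\|,\,1-\|y\|\}\tag{5}$$

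*for all $x,y\in U$. Moreover, $S(K)$ is a singleton for every nonempty weakly compact convex $K\subset U$.*

If $\omega$ is of order $\beta$, then (5) gives (P) with a modulus of order $\beta$ on each ball $\rho U$, $0<\rho<1$.

*Proof* The proof has three steps.

Step 1: Let $E\ne\{0\}$ be a finite-dimensional subspace and $x\in U\cap E$. We find $T_Ex\in E^*$ of norm one such that

$$y\in U\cap E,\quad\langle T_Ex,y-x\rangle\ge0\quad\Longrightarrow\quad\sigma[x,y]=x.\tag{6}$$

Let $P\subset U\cap E$ be a polytope that is a neighborhood of $x$ in $E$. For $p\in B_{E^*}$, put

$$K_p:=\{y\in P:\langle p,y-x\rangle\ge\|p\|-1\}.$$

For each $p$, some point of $P$ satisfies this inequality strictly. Hence $K_p$ is continuous in $p$ for the Hausdorff distance, and $G(p):=\sigma(K_p)-x$ is continuous.

Lemma 2.3(i) gives $p$ with $\langle p,G(p)\rangle=-\|G(p)\|$. If $G(p)\ne0$, then $\|p\|=1$ and $\langle p,G(p)\rangle<0$, contrary to $\sigma(K_p)\in K_p$. Thus $\sigma(K_p)=x$. Normalize $p$, or replace it by any unit functional if $p=0$. By (1), the resulting functional satisfies (6) for $y\in P$.

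Now let $P$ run through an increasing sequence with union $U\cap E$, and let $T_Ex$ be a cluster point of these unit functionals. Then (6) holds when $\langle T_Ex,y-x\rangle>0$. The case of equality follows from the continuity of $\sigma$.

Step 2: We prove that $T_E$ satisfies (5) on $U\cap E$, together with

$$\sigma[x,y]=x\quad\Longrightarrow\quad\langle T_Ey,y-x\rangle\ge\min\{\omega(\|x-y\|),1-\|x\|\}.\tag{7}$$

We may assume $x\ne y$. Choose unit vectors $u,v\in E$ with $\langle T_Ex,u\rangle=\langle T_Ey,v\rangle=1$, and put

$$\delta:=\max\{0,\langle T_Ex,x-y\rangle,\langle T_Ey,y-x\rangle\}.$$

If $\delta<\min\{1-\|x\|,1-\|y\|\}$, then (6) gives $\sigma[x,y+\delta u]=x$ and $\sigma[x+\delta v,y]=y$. By (2), $\delta\ge\omega(\|x-y\|)$. So in every case $\delta$ is at least the right side of (5). That side is positive, and (5) follows.

For (7), take $\delta:=\max\{0,\langle T_Ey,y-x\rangle\}$ and compare $[x,y]$ with $[x+\delta v,y]$ in the same way.

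Step 3: We pass to $X$. Extend each $T_Ex$ to an element of $B_{X^*}$, and put $T_Ex=0$ for $x\notin E$. The net $(T_E)$, directed by inclusion, has a cluster point $T$ in the compact space $(B_{X^*},w^*)^U$. This $T$ satisfies (5) and (7) on $U$.

Let $K\subset U$ be convex. A point $x\in K$ belongs to $S(K)$ if and only if $\sigma[x,y]=x$ for all $y\in K$. So (7) gives $S(K)\subset\operatorname{MVI}(T,K)$.

Conversely, let $x\in\operatorname{MVI}(T,K)$, and suppose that $z:=\sigma[x,y]\ne x$ for some $y\in K$. Put $w:=(x+z)/2$. Then $\sigma[z,w]=z$, and (7) gives $\langle Tw,x-w\rangle=\langle Tw,w-z\rangle>0$, a contradiction.

Finally, the sets $\{x\in K:\langle Ty,y-x\rangle\ge0\}$, $y\in K$, are weakly closed in $K$. They have the finite intersection property, because the problem is solvable on polytopes. So $S(K)\ne\emptyset$ if $K$ is nonempty and weakly compact. Two solutions both solve the problem on the segment joining them, and hence coincide. □

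We now pass from pseudomonotonicity to monotonicity. The operator constructed below need not have the same solutions as the original problem.

**Theorem 3.4** *Suppose that there is an $\omega$-stable choice rule on $U$, and put $\kappa:=2^{-10}\omega(2^{-5})$. Then there is $A:B_X\to B_{X^*}$ such that*

$$\langle Ax-Ay,x-y\rangle\ge\omega(\kappa\|x-y\|),\quad\forall x,y\in B_X.\tag{8}$$

*Moreover, $\omega(\kappa t)\le t^2$ for $0\le t\le2$.*

*Proof* By the compactness argument in Step 3 above, it suffices to construct $A$ on an arbitrary finite-dimensional subspace $E$ with $\dim E\ge2$. We do this in five steps.

Step 1: We choose a thin cylinder in which the rule selects points of lower boundaries.

Take a polytope $P$ with $\frac34B_E\subset P\subset U\cap E$. Write $\bar x:=\sigma(P)=-se$, where $s\ge0$ and $e\in E$ is a unit vector. Choose $e^*\in E^*$ with $\|e^*\|=\langle e^*,e\rangle=1$, and let $Z:=\ker e^*$. For $x=te+z$ with $z\in Z$, we have $|t|\le\|x\|$ and $\|z\|\le2\|x\|$. Put

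$$\tau:=\tfrac18,\qquad r:=\tfrac12\omega(\tau/4)\le\tfrac1{64}.$$

Fix a polytope $D=-D$ with $\frac r2B_Z\subset D\subset rB_Z$.

Let $\mathcal L$ be the cone of affine functions on $Z$ that are nonnegative on $D$. For $\ell\in\mathcal L$ with $\max_D\ell\le\frac12$, define two polytopes contained in $P$:

$$\Gamma(\ell):=\{\ell(z)e+z:z\in D\},\qquad Q(\ell):=\{te+z:z\in D,\ \ell(z)\le t\le\tfrac12\}.$$

We claim that $y:=\sigma(Q(\ell))$ lies in $\Gamma(\ell)$. Otherwise $y=te+z$ with $t>\ell(z)\ge0$. Then $y\ne\bar x$, and $y+\varepsilon(\bar x-y)\in Q(\ell)$ for small $\varepsilon>0$. By (1) and Lemma 3.1(iii), $\sigma[y,\bar x]=y$. But $[y,\bar x]\subset P$ gives $\sigma[y,\bar x]=\bar x$. This proves the claim. Hence

$$\sigma(Q(\ell))=\sigma(\Gamma(\ell))=\ell(\zeta_\ell)e+\zeta_\ell\tag{9}$$

for a point $\zeta_\ell\in D$ that depends continuously on $\ell$.

We also have

$$\min_D\ell=0\quad\Longrightarrow\quad\ell(\zeta_\ell)<\tau/4.\tag{10}$$

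Indeed, let $I:=[0,(\max_D\ell)e]$. If $y:=\sigma(I)\ne0$, then $\sigma[y,0]=y$, and Lemma 3.1(iii) again gives the contradiction $\sigma[y,\bar x]=y$. So $\sigma(I)=0$. When $\min_D\ell=0$, we have $H(\Gamma(\ell),I)\le r<\omega(\tau/4)$. By (2), $\|\sigma(\Gamma(\ell))\|<\tau/4$, which gives (10).

Step 2: We attach an affine function to each pair $(t,z)\in(0,\tau]\times\frac12D$.

Let $\mathcal L(t,z):=\{\ell\in\mathcal L:\ell(z)=t\}$, and denote the linear part of $\ell$ by $\nabla\ell\in Z^*$. For $\ell\in\mathcal L(t,z)$, the symmetry of $D$ gives $|\langle\nabla\ell,\cdot\rangle|\le\ell(0)$ on $D$. Hence $\ell(0)\le2t$, and

$$\max_D\ell\le4t\le\tfrac12,\qquad\|\nabla\ell\|\le4t/r.\tag{11}$$

Thus $\mathcal L(t,z)$ is compact and convex. It contains the constant function $t$. By Lemma 2.3(i), there is $\ell=\ell_{t,z}\in\mathcal L(t,z)$ such that

$$k(\zeta_\ell)\le\ell(\zeta_\ell),\quad\forall k\in\mathcal L(t,z).\tag{12}$$

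Fix $z$. Since $\mathcal L(t,z)=(t/\tau)\mathcal L(\tau,z)$, the solutions of (12) form a bounded set-valued mapping of $t\in(0,\tau]$ with closed graph. By the measurable selection theorem [22, Corollary 14.6], we may take $t\mapsto\ell_{t,z}$ measurable.

We record two properties of $\ell=\ell_{t,z}$. Applying (12) to $k+t-k(z)$ gives

$$k\in\mathcal L,\quad k(z)<t\quad\Longrightarrow\quad k(\zeta_\ell)<\ell(\zeta_\ell).\tag{13}$$

Next,

$$t\ge\tau/4\quad\Longrightarrow\quad\sigma(Q(\ell))=te+z.\tag{14}$$

To see this, take the constant function $t$ in (12). It gives $\ell(\zeta_\ell)\ge t\ge\tau/4$, so $\min_D\ell>0$ by (10). Hence $\ell+\langle p,\cdot-z\rangle\in\mathcal L(t,z)$ for all small $p\in Z^*$. Now (12) forces $\zeta_\ell=z$, and (14) follows from (9).

Step 3: We compare two vertical lines.

Let $z\ne z'$ belong to $\frac r{64}B_Z\subset\frac12D$. Put

$$a(t):=\ell_{t,z}(z')\ge0,\qquad b(t'):=\ell_{t',z'}(z)\ge0,\qquad\delta:=\omega(\|z-z'\|/2).$$

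By Lemma 3.1(i), $\delta\le r/64<\tau/8$. Define the measurable sets

$$\begin{aligned}
R&:=\{(t,t')\in(0,\tau]^2:t'>a(t)\},\\
R'&:=\{(t,t')\in(0,\tau]^2:t>b(t')\},\\
N&:=\{(t,t'):\tau/2\le t\le3\tau/4,\ a(t)-\delta<t'<a(t)\}.
\end{aligned}$$

By (11), $|a(t)-t|\le t/8$, so $N\subset[\tau/4,\tau]^2$. We show that the three sets are pairwise disjoint. Clearly $N\cap R=\emptyset$. For a given $(t,t')$, write $\ell=\ell_{t,z}$ and $\ell'=\ell_{t',z'}$.

Suppose that $(t,t')\in R\cap R'$. By (13), $\ell'(\zeta_\ell)<\ell(\zeta_\ell)$ and $\ell(\zeta_{\ell'})<\ell'(\zeta_{\ell'})$. Therefore

$$\sigma(Q(\ell))\in Q(\ell')\setminus\Gamma(\ell'),\qquad\sigma(Q(\ell'))\in Q(\ell).$$

By Lemma 3.1(ii), these two points coincide. This contradicts (9) for $\ell'$.

Suppose that $(t,t')\in N\cap R'$. Put

$$x:=te+z,\qquad x':=t'e+z',\qquad x'':=a(t)e+z'.$$

By (14), $x=\sigma(Q(\ell))$ and $x'=\sigma(Q(\ell'))$. Since $x''\in Q(\ell)$ and $x\in Q(\ell')$, property (1) gives $\sigma[x,x'']=x$ and $\sigma[x,x']=x'$. Thus

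$$\delta\le\omega(\|x-x'\|)\le\|x'-x''\|=a(t)-t'<\delta,$$

which is impossible.

Step 4: We average along vertical lines. Define

$$A_0z:=-\int_0^\tau\nabla\ell_{t,z}\,dt,\qquad z\in\tfrac r{64}B_Z.$$

By (11), $\|A_0z\|\le1/(32r)$. Since $a$ and $b$ are nonnegative, the areas of the sets in Step 3 satisfy

$$|R|\ge\tau^2-\int_0^\tau a,\qquad|R'|\ge\tau^2-\int_0^\tau b,\qquad|N|=\frac{\tau\delta}4.$$

Their sum is at most $\tau^2$. Therefore

$$\frac1{32}\,\omega\Big(\frac{\|z-z'\|}2\Big)\le\int_0^\tau(a(t)-t)\,dt+\int_0^\tau(b(t)-t)\,dt=\langle A_0z-A_0z',z-z'\rangle.\tag{15}$$

Step 5: We rescale and add the missing direction.

Let $\pi x:=x-\langle e^*,x\rangle e$, viewed as a map from $E$ to $Z$. Put $\eta:=r/128=4\kappa$ and

$$A_1x:=8r\,\pi^*A_0(\eta\pi x),\qquad x\in B_E.$$

Since $\|\pi\|\le2$, this is well defined and $\|A_1x\|\le\frac12$. By (15),

$$\langle A_1x-A_1y,x-y\rangle\ge32\,\omega(2\kappa\|\pi(x-y)\|).\tag{16}$$

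Take a unit vector $z\in Z$ and $0<t\le2$. Apply (16) to $\lfloor2/t\rfloor\ge1/t$ consecutive steps $tz$ in $[-z,z]$. The left sides telescope, and their sum is at most $t$. Hence $32\,\omega(2\kappa t)\le t^2$, which proves the last assertion of the theorem.

Finally, put $Ax:=A_1x+\frac12\langle e^*,x\rangle e^*$, so that $\|Ax\|\le1$. Both summands are monotone. Let $t=\|x-y\|$. If $\|\pi(x-y)\|\ge t/2$, then (8) follows from (16). Otherwise $|\langle e^*,x-y\rangle|\ge t/2$, and the second summand contributes at least $t^2/8\ge\omega(\kappa t)$. □

**Theorem 3.5** *Let $\beta>0$. The following are equivalent.*

(a) *Some generalized vector equilibrium problem has a unique solution on every polytope in $U$, and this solution is a $1/\beta$-Hölder continuous function of the polytope.*

(b) *Some bounded operator $T:U\to X^*$ satisfies* (P) *with a modulus of order $\beta$.*

(c) *Some bounded operator $A:U\to X^*$ is strongly monotone of order $\beta$.*

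*Each of them implies $\beta\ge2$. The equivalence also holds with uniform continuity in* (a) *and with* (P) *and* (M) *for arbitrary moduli in* (b) *and* (c).

*Proof* Theorem 3.4 shows that (a) implies both (c) and $\beta\ge2$. Clearly (c) implies (b).

Assume (b) with modulus $\omega$. After scaling, $\|Tx\|\le1$ on $U$. We show that the Minty problem for $T$ satisfies (a).

Let $K$ be a polytope and let $x$ be a convex combination of $y_1,\dots,y_n\in K$. Then $\langle Tx,y_i-x\rangle\ge0$ for some $i$, and (P) gives $\langle Ty_i,y_i-x\rangle\ge0$. By Lemma 2.3(ii), $\operatorname{MVI}(T,K)\ne\emptyset$.

Let $x\in\operatorname{MVI}(T,K)$, $x'\in\operatorname{MVI}(T,K')$ and $\delta:=H(K,K')$. Choose $y=x'+u\in K$ and $y'=x+u'\in K'$ with $\|u\|,\|u'\|\le\delta$. Put $w:=(2x+y)/3$ and $w':=(2x'+y')/3$. Then $\langle Tw,y-x\rangle\ge0$, and

$$3(w'-w)=(x'-x)+u'-u=(y-x)+u'-2u.$$

So $\langle Tw,w'-w\rangle\ge-\delta$. By symmetry, $\langle Tw',w-w'\rangle\ge-\delta$. Consequently,

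$$\omega(\|w-w'\|)\le2\delta,\qquad\|x-x'\|\le3\|w-w'\|+2\delta.$$

This gives uniqueness and uniform continuity. If $\omega$ is of order $\beta$, then (P) and the boundedness of $T$ force $\beta\ge1$. Since $\delta\le2$, we obtain $1/\beta$-Hölder continuity. □

To apply Theorem 3.5, we need one estimate for monotone operators. It uses Cesàro averages of a random walk, a device familiar from the theory of metric Markov cotype [23].

**Lemma 3.6** *Let $k\ge1$ be an integer and $E=\ell_1^n$ with $n=2^{4k}$. If $A:B_E\to B_{E^*}$ satisfies $\langle Au-Au',u-u'\rangle\ge c$ whenever $\|u-u'\|\ge1$, then $c\le4/k$.*

*Proof* Index the coordinates by the vertices of the cube $\{0,1\}^{4k}$. Let $u_v\in B_E$ be the distribution of the simple random walk started at $v$, observed at a uniformly random time in $\{0,\dots,k-1\}$. Let $\bar u_v$ be the mean of $u_w$ over the neighbors $w$ of $v$. By telescoping, $\|u_v-\bar u_v\|\le2/k$.

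Suppose that $v$ and $w$ differ in exactly one coordinate. The walk touches this coordinate with probability at most $1/4$, so $\|u_v-u_w\|\ge1$. Averaging over ordered pairs of neighbors gives

$$c\le\operatorname{avg}_{v\sim w}\langle Au_v-Au_w,u_v-u_w\rangle=2\operatorname{avg}_v\langle Au_v,u_v-\bar u_v\rangle\le4/k.\qquad\square$$

We call $\theta>0$ an *attainable exponent* for $X$ if Theorem 3.5(a) holds with $1/\beta=\theta$.

**Corollary 3.7** *Let $\dim X=\infty$.*

(i) *If $X$ contains the spaces $\ell_1^n$ with uniformly bounded distortion, then no problem on $U$ is $\omega$-stable for any modulus $\omega$. This applies to $\ell_1$, $c_0$, $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$.*

(ii) *Every attainable exponent is at most $1/q_X$.*

(iii) *For $L^p[0,1]$ with $1<p<\infty$, the attainable exponents form the interval $(0,1/\max\{2,p\}]$.*

(iv) *A Banach lattice has an attainable exponent if and only if it is superreflexive. In that case the supremum of the attainable exponents is $1/q_X$.*

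*Proof* (i) Let $J:\ell_1^n\to X$ be linear with $c\|u\|\le\|Ju\|\le\|u\|$, where $c>0$ is independent of $n$. Given an $\omega$-stable problem, take $A$ from Theorem 3.4. Lemma 3.6, applied to $J^*AJ$, gives $\omega(\kappa c)\le4/k$ for every $k$. This is impossible.

(ii) Let $1/\beta$ be attainable. By Theorem 3.4, some $A:B_X\to B_{X^*}$ satisfies (M) with a modulus $ht^\beta$. Let $x_1,\dots,x_n$ be such that $x_\varepsilon:=\sum_i\varepsilon_ix_i\in B_X$ for all signs $\varepsilon$. Pairing sign vectors that differ only in the $i$th place, we obtain

$$1\ge\operatorname{avg}_\varepsilon\langle Ax_\varepsilon,x_\varepsilon\rangle=\sum_i\operatorname{avg}_\varepsilon\langle Ax_\varepsilon,\varepsilon_ix_i\rangle\ge\frac h4\sum_i\|2x_i\|^\beta.$$

By Lemma 2.4(iii), we can arrange $\|x_i\|\ge cn^{-1/q_X}$ with $c>0$ independent of $n$. Hence $\beta\ge q_X$.

(iii) Here $q_X=\max\{2,p\}$. Combine (ii) with Lemma 2.4(i) and Theorem 3.5.

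(iv) Combine (i) and (ii) with Lemma 2.4(i), (ii), (iv) and Theorem 3.5. □

**Remark 3.8** Uniqueness cannot be dropped from these obstructions: $F\equiv\{0\}$ gives the Lipschitz mapping $S(K)=K$ in every space. Property (1) cannot be dropped either, as the Steiner point shows. Our results also do not exclude better estimates for restricted families of constraint sets.

## 4 Applications

### 4.1 Quasi-equilibrium problems

Given a constraint mapping $K(\cdot)$, the quasi-equilibrium problem asks for $x$ with $x\in S(K(x))$. Consider a Lipschitz, strongly monotone quasi-variational inequality in a Hilbert space. Its solution is unique if the sets $K(x)$ are translates of one closed convex set and the translation has a small Lipschitz constant; see Wachsmuth [24]. We show that no assumption on $F$ compatible with solvability on polytopes extends this to general Lipschitz constraint mappings.

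**Theorem 4.1** *Assume only that $S(K)\ne\emptyset$ for every polytope $K\subset U$. For every $l>0$, there is an $l$-Lipschitz mapping $K(\cdot)$ from $U$ to the polytopes in $U$ for which the quasi-equilibrium problem has at least two solutions.*

*Proof* Suppose that $l\|x_0-x_1\|\le H(K_0,K_1)$ for all polytopes $K_i$ and all $x_i\in S(K_i)$. Then Theorem 3.5(a) holds with $\beta=1$, which is impossible. So there are $K_i$ and $x_i\in S(K_i)$ with $H(K_0,K_1)<l\|x_0-x_1\|$. Put

$$s(x):=\min\Big\{1,\frac{\|x-x_0\|}{\|x_1-x_0\|}\Big\},\qquad K(x):=(1-s(x))K_0+s(x)K_1.$$

Comparing support functions gives

$$H(K(x),K(y))=|s(x)-s(y)|\,H(K_0,K_1)\le l\|x-y\|.$$

Since $K(x_i)=K_i$, both $x_0$ and $x_1$ are solutions. □

**Remark 4.2** In [7, Theorem 3.3], $K(\cdot,\lambda)$ is $\alpha_1$-Hölder continuous, $F(x,\cdot,\mu)$ is $\gamma_2$-Hölder continuous, and $\beta=\alpha_1\gamma_2$. Suppose that its hypotheses hold on $U$ and that the problem is solvable on every polytope in $U$. The argument for (b)⇒(c) in Theorem 3.2 then gives the exponent $\gamma_2/\beta=1/\alpha_1$. By Theorem 3.5, $\alpha_1\ge2$. Hence the closure of $K(x,\lambda)$ is independent of $x\in U$.

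### 4.2 Traffic equilibrium problems

Consider one unit of demand and $m$ parallel paths. The flows form the simplex $\Delta_m\subset\ell_1^m$, and linear side constraints cut out polytopes in $\Delta_m$. Any equilibrium concept of the form $S(K)$ that gives a unique flow under all feasible side constraints defines a choice rule. The costs may be scalar, vector-valued or set-valued.

**Theorem 4.3** *Let $m\ge2^{4k+1}$, where $k\ge1$ is an integer. If a choice rule on $\Delta_m$ is $\omega$-stable for the $\ell_1$-norm, then*

$$\omega\big(2^{-11}\omega(2^{-5})\big)\le8/k.$$

*In particular, no modulus works for all $m$. For $\omega(t)=ht^\beta$, we have $h\le c_\beta(\log m)^{-1/(\beta+1)}$, where $c_\beta$ depends only on $\beta$.*

*Proof* Passing to a face, we may assume that $m=2n$ with $n=2^{4k}$. Define $\Pi f:=(f_i-f_{n+i})_{i\le n}$. For a polytope $K$ in the open unit ball of $\ell_1^n$, put

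$$\widehat K:=\Delta_m\cap\Pi^{-1}(K),\qquad\sigma'(K):=\Pi\sigma(\widehat K).$$

The flows with $\Pi f=u$ are those of the form $(u^++s,u^-+s)$, where $s\ge0$ and $2\|s\|=1-\|u\|$. So $\widehat K$ is a polytope and $\sigma'$ is a choice rule.

Given such a flow $f$ and another point $u'$ of the open ball, we can rescale $s$ to obtain a flow $f'$ with $\Pi f'=u'$ and $\|f-f'\|\le2\|u-u'\|$. Hence $H(\widehat K,\widehat{K'})\le2H(K,K')$. Since $\|\Pi\|\le1$, the rule $\sigma'$ is $\omega/2$-stable. Theorem 3.4 and Lemma 3.6 give the inequality. For the last assertion, take the largest admissible $k$. □

### 4.3 Optimization problems

For scalar minimization, the possible exponents have a classical description in every Banach space.

**Theorem 4.4** *Let $\beta\ge2$. The space $X$ is $\beta$-convexifiable if and only if some function $g:U\to\mathbb R$ has a unique minimizer on each polytope in $U$, and this minimizer is a $1/\beta$-Hölder continuous function of the polytope.*

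*Proof* If $X$ is $\beta$-convexifiable, take $g=|\cdot|^\beta$ as in Lemma 2.4(i). Its minimizers are Minty solutions for any selection of $\partial g$, so the proof of Theorem 3.5 applies. Conversely, let the minimizer $\sigma$ be stable with modulus $ht^\beta$.

Step 1: We show that $g$ is quasiconvex. Let $z=\sigma[x,y]$ and $w\in(z,y]$. If $w':=\sigma[w,y]\ne w$, then (1) and Lemma 3.1(iii) give $\sigma[w',z]=w'$, whereas (1) gives $\sigma[w',z]=z$. So $\sigma[w,y]=w$. The same argument applies to shorter segments containing $z$. Hence $g$ increases strictly from $z$ toward both ends of $[x,y]$.

Step 2: Let $x\ne y$ lie in $\frac12U$, and put $t:=\|x-y\|$ and $w:=(x+y)/2$. We prove that

$$g(w+v)\le\max\{g(x),g(y)\}\quad\text{if }\|v\|<ct^\beta,\qquad c:=8^{-\beta}h/3.\tag{17}$$

By Step 1, we may assume that $\sigma[w,y]=w$. We have $\|3v\|<h(t/8)^\beta\le t/8$. By (2), the point $\sigma[w+3v,y]$ is within $t/8$ of $w$. It therefore equals $y+s(w+3v-y)$ for some $s\ge\frac12$. By quasiconvexity, $y':=(y+w+3v)/2$ satisfies $g(y')\le g(y)$. Since $w+v=\frac13x+\frac23y'$, (17) follows.

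Step 3: We construct the norm. Choose three points $x_1,x_2,x_3$, in this order, on a segment in $\frac14U$ along which $g$ increases strictly. Let $e$ be its unit direction, and let $Z$ be the kernel of a norming functional for $e$. The convex set

$$L:=\{x\in\tfrac12U:g(x)\le g(x_2)\}$$

omits $x_3$. By (17), it contains $o:=(x_1+x_2)/2$ in its interior.

The function $\varphi(z):=\sup\{t:o+z+te\in L\}$ is concave and bounded near $0\in Z$, so it is Lipschitz near $0$. Also $o+\varphi(0)e\in[x_2,x_3]\subset\frac14U$. Apply (17) to points of $L$ approaching the graph of $\varphi$, with $v$ a positive multiple of $e$. For $z,z'$ near $0$, this gives

$$\varphi\Big(\frac{z+z'}2\Big)\ge\frac{\varphi(z)+\varphi(z')}2+c\Big(\frac{\|z-z'\|}2\Big)^\beta.$$

Put $\Phi(z+te):=2\varphi(0)-\varphi(z)-\varphi(-z)+t^2$. On a small ball about $0$, this function is even, convex and Lipschitz, and $\Phi(0)=0$. Since $\beta\ge2$, there is $c'>0$ such that, on this ball,

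$$\Phi\Big(\frac{x+y}2\Big)\le\frac{\Phi(x)+\Phi(y)}2-c'\|x-y\|^\beta.$$

We conclude by a standard sublevel set argument (compare [25]). Taking $y=-x$ gives $\Phi(x)\ge c'\|2x\|^\beta$. So for small $\varepsilon>0$, the set $\{\Phi\le\varepsilon\}$ is the unit ball of an equivalent norm. If it contains $x$ and $y$, then it contains a ball of radius $c''\|x-y\|^\beta$ about their midpoint, because $\Phi$ is Lipschitz. This is the required modulus of convexity. □

## 5 Conclusions

We studied generalized vector equilibrium problems that are uniquely solvable on all polytopes in a ball of a Banach space of dimension at least two. If the solution is a Hölder continuous function of the polytope, then the problem is equivalent to a Minty variational inequality satisfying the Anh–Khanh condition on smaller balls. The ball then also carries a bounded strongly monotone operator of the same order. Thus, in this setting, no weakening of the monotonicity hypothesis and no choice of scalarization can reach a space or an exponent that strongly monotone variational inequalities do not already reach.
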